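# A short proof of the Karush-Kuhn-Tucker rule in nonsmooth semi-infinite multiobjective optimization under the Abadie and closed cone conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huy, Tinh, Tung and Oanh stated a Karush-Kuhn-Tucker (KKT) rule for local weak efficient solutions of locally Lipschitz problems with arbitrarily many inequality and equality constraints. We prove this rule, in corrected form, by substituting twice into the inequality satisfied by a point of least norm. The proof invokes no separation theorem, theorem of the alternative, sum rule or bipolar theorem. It needs only one inclusion of the Abadie constraint qualification and no regularity of the objectives. The printed statement is false, and we make two corrections that are implicit in its original proof. The convex cone generated by the active constraint subgradients is assumed closed, and each nonsmooth equality receives two multipliers. Counterexamples show that neither correction can be omitted. We also correct and reprove the companion theorem on the Mangasarian-Fromovitz constraint qualification.

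**Key words:** Optimality condition, semi-infinite programming, constraint qualification, weak efficiency, point of least norm

## INTRODUCTION

A semi-infinite multiobjective program has finitely many variables and objectives, but any number of constraints. Multiplier rules for such programs usually have two ingredients. A constraint qualification makes the linearized feasible directions tangent to the feasible set, and a closedness condition turns limits of multiplier combinations into finite combinations.

For convex systems, constraint qualifications of Abadie type were studied by Li, Nahak and Singer [1]. Goberna and Kanzi [2] derived the KKT rule for convex multiobjective problems from an Abadie condition and a closed cone condition. Smooth nonconvex constraints were treated by Mordukhovich and Nghia [3]. For Lipschitz data, Kanzi and Nobakhtian [4] considered multiobjective problems with inequalities, and Kanzi [5] considered mixed constraints. Huy, Tinh, Tung and Oanh [6] allowed infinitely many equalities. Their main result, [6, Theorem 3.2], is a KKT rule under the Abadie constraint qualification (ACQ). Their Theorem 3.1 asserts that (ACQ) follows from the Pshenichnyi-Levin-Valadier (PLV) property and a Mangasarian-Fromovitz constraint qualification (MFCQ) involving metric subregularity.

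The proof of the KKT rule in [6] passes through a theorem of the alternative, an auxiliary convex problem, the subdifferential sum rule and the bipolar theorem. The simplest earlier argument that we have examined is that of [2, Theorem 2], for convex inequalities. It shows that a polar cone and a strict polar cone are disjoint, passes to convex hulls, and applies the strong separation theorem.

Our proof of Theorem 3.2 selects one vector, the KKT residual of least norm, and checks directly that it is zero. Least-norm vectors are a known device. Attouch, Garrigos and Goudou [7] use them to define steepest descent in constrained convex multiobjective problems, and Gebken and Peitz [8] use them for Lipschitz objectives. Nearest points also underlie the usual proofs of separation and of Farkas' lemma; see Kager [9]. Our contribution is to apply this device directly to the problem of [6], where it replaces all the intermediate theorems just listed. The saving is substantial compared with [6] and more modest compared with [2].

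Neither theorem of [6] holds as printed. Under the printed hypotheses of its Theorem 3.2, we prove the multiplier rule with a closure. When the cone generated by the active subgradients is closed, we obtain the exact rule, with two multipliers for each equality. Under (PLV) and (MFCQ), we determine exactly when the required Abadie inclusion holds. If the equalities also satisfy a uniformity condition (U), we obtain the KKT rule with no closedness assumption.

Section *Preliminaries* fixes notation. Section *Main results* contains the two theorems, numbered as in [6], and the counterexamples. The proof of Theorem 3.2 is independent of Theorem 3.1.

## PRELIMINARIES

The space $\mathbb R^n$ carries the Euclidean norm. For $M\subset\mathbb R^n$, we write $\operatorname{cl}M$ for the closure and $\operatorname{conv}M$ for the convex hull. The set of finite nonnegative linear combinations of points of $M$, including $0$, is $\operatorname{cone}M$. The polar of $M$ is
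$$M^\circ:=\{d:\langle z,d\rangle\le0\ \text{ for all } z\in M\}.$$

A sequence *approaches $x_0$ in direction $d$* if it has the form $x_\nu=x_0+t_\nu d_\nu$ with $t_\nu\to0^+$ and $d_\nu\to d$. The contingent cone $T(M,x_0)$ consists of the directions in which sequences from $M$ approach $x_0$. It is a closed cone.

**Definition 2.1** ([10]). For $\varphi$ Lipschitz near $x_0$, the Clarke directional derivative and subdifferential are
$$\varphi^0(x_0,d):=\limsup_{x\to x_0,\ t\to0^+}\frac{\varphi(x+td)-\varphi(x)}t,$$
$$\partial_C\varphi(x_0):=\{\xi:\langle\xi,d\rangle\le\varphi^0(x_0,d)\ \text{ for all } d\}.$$
The function is *regular* at $x_0$ if its one-sided directional derivatives at $x_0$ exist and equal $\varphi^0(x_0,\cdot)$.

**Proposition 2.1** ([10, Propositions 2.1.2 and 2.3.1]). *For $\varphi$ Lipschitz near $x_0$, the set $\partial_C\varphi(x_0)$ is nonempty, compact and convex, $\partial_C(-\varphi)(x_0)=-\partial_C\varphi(x_0)$, and*
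$$\varphi^0(x_0,d)=\max\{\langle\xi,d\rangle:\xi\in\partial_C\varphi(x_0)\}.$$

If $x_\nu$ approaches $x_0$ in direction $d$, the Lipschitz property gives $\varphi(x_\nu)=\varphi(x_0+t_\nu d)+o(t_\nu)$. Hence
$$\varphi^0(x_0,d)<0\quad\Longrightarrow\quad\varphi(x_\nu)<\varphi(x_0)\ \text{ for all large }\nu.\tag{1}$$

The next two definitions are not needed for Theorem 3.2. In both, $H:\mathbb R^n\to[0,+\infty]$ and $H(x_0)=0$.

**Definition 2.2.** The Hadamard derivative $DH(x_0,d)$ is the set of finite limits of $H(x_\nu)/t_\nu$ along sequences approaching $x_0$ in direction $d$. The map $DH(x_0,\cdot)$ is *concave* if its graph is convex.

**Definition 2.3.** The function $H$ is *directionally metrically subregular* at $x_0$ if, for each direction $d$, there are $a,r>0$ such that
$$\operatorname{dist}(x_0+tv,H^{-1}(0))\le aH(x_0+tv)\quad\text{whenever } 0<t<r,\ \|v-d\|<r.$$

## MAIN RESULTS

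Let $I$ and $J$ be arbitrary index sets, and let $f_k,g_i,h_j:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The problem is
$$\text{(P)}\qquad\min\,(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_i(x)\le0\ (i\in I),\quad h_j(x)=0\ (j\in J).$$
Its feasible set is $\Omega$. (The display in [6] has $h_j\le0$, but its text and proofs concern equalities.)

**Definition 3.1.** A point $x_0\in\Omega$ is a *local weak efficient solution* if some neighborhood of $x_0$ contains no $x\in\Omega$ with $f_k(x)<f_k(x_0)$ for all $k$.

Fix $x_0\in\Omega$. Put $I(x_0):=\{i\in I:g_i(x_0)=0\}$, $T:=T(\Omega,x_0)$, and
$$L:=\{d:\ g_i^0(x_0,d)\le0\ \ (i\in I(x_0)),\quad h_j^0(x_0,d)=0\ \ (j\in J)\},$$
$$\Delta:=\bigcup_{i\in I(x_0)}\partial_Cg_i(x_0)\ \cup\ \bigcup_{j\in J}\big(\partial_Ch_j(x_0)\cup\partial_C(-h_j)(x_0)\big),$$
$$F:=\operatorname{conv}\bigcup_{k=1}^m\partial_Cf_k(x_0).$$
For the results involving (MFCQ), also put
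$$G:=\sup_{i\in I}g_i,\qquad H:=\sup_{j\in J}|h_j|,\qquad S:=H^{-1}(0),\qquad Z:=\{d:0\in DH(x_0,d)\},$$
with $H=0$ if $J$ is empty.

**Definition 3.2** ([6]). The property (PLV) holds at $x_0$ if $G$ is Lipschitz near $x_0$ and $\partial_CG(x_0)\subset\operatorname{conv}\bigcup_{i\in I(x_0)}\partial_Cg_i(x_0)$.

**Definition 3.3** ([6]).

(i) (ACQ) holds at $x_0$ if $L=T$.

(ii) (MFCQ) holds at $x_0$ if:

- (a) some $\bar d\in Z$ satisfies $g_i^0(x_0,\bar d)<0$ for all $i\in I(x_0)$;
- (b) $H$ is directionally metrically subregular at $x_0$, $DH(x_0,\cdot)$ is concave, and every $h_j$ is regular at $x_0$.

**Theorem 3.1.** *Suppose that (PLV) and (MFCQ) hold at $x_0$. Then*
$$L\cap Z\subset T\subset Z.$$
*In particular, $L\subset T$ if and only if $L\subset Z$. If the active $g_i$ are also regular at $x_0$, then $T=L\cap Z$, so (ACQ) holds if and only if $L\subset Z$.*

***Proof.*** If $x_\nu$ approaches $x_0$ in some direction and $H(x_\nu)=o(t_\nu)$, subregularity provides points of $S$ within $o(t_\nu)$ of $x_\nu$. Thus $Z\subset T(S,x_0)$. The reverse inclusion holds because $H$ vanishes on $S$. Therefore
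$$T\subset T(S,x_0)=Z.\tag{2}$$

Let $d\in L\cap Z$, $0<s<1$ and $e:=(1-s)d+s\bar d$. Concavity gives $e\in Z$, so by (2) some sequence $x_\nu\in S$ approaches $x_0$ in direction $e$. Every subgradient of an active $g_i$ has negative inner product with $e$. By (PLV) and Proposition 2.1, $G^0(x_0,e)<0$. Now (1) gives $G(x_\nu)<G(x_0)\le0$ for large $\nu$, so $x_\nu\in\Omega$ and $e\in T$. Letting $s\to0$ gives $d\in T$.

Finally, let $x_\nu\in\Omega$ approach $x_0$ in direction $d$. For regular $\varphi$, we have $(\varphi(x_\nu)-\varphi(x_0))/t_\nu\to\varphi^0(x_0,d)$. These quotients are nonpositive for the active $g_i$ and zero for the $h_j$. Hence $T\subset L$ when all these functions are regular. □

**Remark 3.1.** The perturbation towards $\bar d$ is the classical Mangasarian-Fromovitz argument, also used in [6]. The proof there takes for granted the implication
$$h_j^0(x_0,d)=0\ \text{ for all } j\in J\quad\Longrightarrow\quad d\in Z,\tag{U}$$
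which gives $L\subset Z$. Under (MFCQ), condition (U) does hold in each of the following cases.

- *$J$ is finite.* Regularity gives $h_j(x_0+td)=o(t)$ for each $j$, so $H(x_0+td)=o(t)$.
- *$H$ is Lipschitz near $x_0$.* For any $d$, there are then $y_\pm\in DH(x_0,\pm d)$. Concavity gives $(y_++y_-)/2\in DH(x_0,0)=\{0\}$. Since $y_\pm\ge0$, we get $y_+=0$.

The following example shows that (PLV) and (MFCQ) alone imply neither inclusion of (ACQ), contrary to [6, Theorem 3.1].

**Example 3.1.** Let $n=2$ and $x_0=0$. Each system below has a single inequality, which is active, so (PLV) holds.

(a) Take $g(x)=\min\{x_1,x_2\}$ and $h=0$. Then (MFCQ) holds with $\bar d=(-1,-1)$. Since $g^0(0,d)=\max\{d_1,d_2\}$, we have $(1,-1)\in T\setminus L$.

(b) Take $g(x)=x_2$ and the smooth functions $h_j(x)=x_1^2(x_1^2+1/j)^{-3/4}$ for $j=1,2,\dots$. Then $H(x)=|x_1|^{1/2}$, so $\operatorname{dist}(x,S)=|x_1|\le H(x)$ near $0$. The graph of $DH(0,\cdot)$ is the convex set $\{(d,y):d_1=0,\ y\ge0\}$. Thus (MFCQ) holds with $\bar d=(0,-1)$. However, every $\nabla h_j(0)$ vanishes and $\Omega=\{0\}\times(-\infty,0]$, so $(1,0)\in L\setminus T$.

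We turn to the main theorem.

**Theorem 3.2.** *Let $x_0$ be a local weak efficient solution of (P). Suppose that $L\subset T$, as is the case under (ACQ). Then*
$$0\in F+\operatorname{cl}\operatorname{cone}\Delta.$$
*If $\operatorname{cone}\Delta$ is closed, there are nonnegative numbers $\alpha_k,\beta_i,\gamma_j^+,\gamma_j^-$, only finitely many of them nonzero, such that $\sum_k\alpha_k=1$ and*
$$0\in\sum_{k=1}^m\alpha_k\partial_Cf_k(x_0)+\sum_{i\in I(x_0)}\beta_i\partial_Cg_i(x_0)+\sum_{j\in J}\big(\gamma_j^+\partial_Ch_j(x_0)+\gamma_j^-\partial_C(-h_j)(x_0)\big).\tag{KKT}$$

***Proof.*** Put $A:=\operatorname{cl}\operatorname{cone}\Delta$. By Proposition 2.1, $A^\circ\subset L$, so $A^\circ\subset T$.

Since $F$ is compact, the convex set $F+A$ is closed and has a point $p$ of least norm. For $z\in F+A$, the function $s\mapsto\|p+s(z-p)\|^2$ on $[0,1]$ is smallest at $s=0$. Differentiating there gives
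$$\langle z,p\rangle\ge\|p\|^2.$$
We substitute twice into this inequality.

- Taking $z=p+a$ with $a\in A$ gives $-p\in A^\circ\subset T$.
- Taking $z\in\partial_Cf_k(x_0)$ gives $f_k^0(x_0,-p)\le-\|p\|^2$ for every $k$.

Thus some feasible sequence approaches $x_0$ in direction $-p$. If $p\ne0$, then by (1) its terms eventually improve every objective strictly, contrary to weak efficiency. Hence $0=p\in F+A$.

If $\operatorname{cone}\Delta$ is closed, this expresses $0$ as a finite combination of subgradients. Merging the terms drawn from the same convex subdifferential gives (KKT). □

**Remark 3.2.** Theorem 3.2 drops two hypotheses of [6, Theorem 3.2]: the regularity of the $f_k$ and the inclusion $T\subset L$. It also makes two corrections.

(a) The statement in [6] assumes that $\Delta$ is closed. This is used there only to assert $(\operatorname{cone}\Delta)^{\circ\circ}=\operatorname{cone}\Delta$, which is equivalent to closedness of $\operatorname{cone}\Delta$.

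(b) The equality terms in [6] are printed as $\gamma_j\big(\partial_Ch_j(x_0)\cup\partial_C(-h_j)(x_0)\big)$. The proof there arrives at $0\in F+\operatorname{cone}\Delta$, which is (KKT) and amounts to taking the convex hull of each such union. When $\partial_Ch_j(x_0)$ is a singleton, the two forms agree, with $\gamma_j=|\gamma_j^+-\gamma_j^-|$.

Each correction is needed even after the other has been made.

**Example 3.2.** Let $n=2$, $m=1$ and $x_0=0$. Both problems below satisfy all the printed hypotheses of [6, Theorem 3.2].

(a) Take $f(x)=-x_1$, no equalities, and $g_i(x)=ix_1+i^2x_2$ for $i\in[0,1]$. Then
$$\Omega=T=L=\{x:x_1\le0,\ x_1+x_2\le0\}.$$
The origin is a minimizer, and $\Delta=\{(i,i^2):0\le i\le1\}$ is compact. Either form of the rule would give $(1,0)=\sum_i\beta_i(i,i^2)$. The second coordinate forces $\beta_i=0$ for all $i>0$, which contradicts the first.

(b) Take $f(x)=x_1$, no inequalities, and the single equality $h(x)=\|x\|+x_2=0$. Then $\Omega=T=L=\{0\}\times(-\infty,0]$, and the origin is a minimizer. The set $B=\partial_Ch(0)$ is the closed unit disc centered at $(0,1)$. So $\Delta=B\cup(-B)$ is compact and $\operatorname{cone}\Delta=\mathbb R^2$ is closed. But $\Delta$ meets the horizontal axis only at $0$. Hence $0\notin\alpha(1,0)+\gamma\big(B\cup(-B)\big)$ for all $\alpha>0$ and $\gamma\ge0$.

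The same least-norm argument removes the closedness assumption under (PLV), (MFCQ) and (U).

**Corollary 3.1.** *Let $x_0$ be a local weak efficient solution of (P) at which (PLV), (MFCQ) and (U) hold. Then (KKT) holds, with multipliers as in Theorem 3.2.*

***Proof.*** The point $x_0$ is locally weak efficient for $(f_1,\dots,f_m,G)$ on $S$, because every $x\in S$ with $G(x)<G(x_0)$ lies in $\Omega$. By (2) and concavity, $Z=T(S,x_0)$ is a closed convex cone, so $Z^{\circ\circ}=Z$ [11, Theorem 14.1].

The proof of $0\in F+A$ above used only that $A$ is a closed convex cone whose polar lies in the contingent cone of the feasible set. Apply it to $(f_1,\dots,f_m,G)$ on $S$, with $A=Z^\circ$. This gives
$$0=\sum_k\alpha_k\xi_k+\beta\eta+a,$$
where $\xi_k\in\partial_Cf_k(x_0)$, $\eta\in\partial_CG(x_0)$, $a\in Z^\circ$, and the coefficients $\alpha_k,\beta$ are nonnegative with sum $1$.

By (PLV) and (MFCQ), we have $\eta\in\operatorname{cone}\Delta$ and $\langle\eta+a,\bar d\rangle<0$. The latter inequality shows that the $\alpha_k$ cannot all vanish. Let $V$ be the linear span of $\bigcup_j\partial_Ch_j(x_0)$. Condition (U) gives $V^\perp\subset Z$, so $a\in V\subset\operatorname{cone}\Delta$. Dividing by $\sum_k\alpha_k$ yields $0\in F+\operatorname{cone}\Delta$, which is (KKT). □

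Condition (U) cannot be omitted here: in Example 3.1(b), the origin minimizes $f(x)=x_1$ and (KKT) fails.

## LIST OF ABBREVIATIONS

ACQ: Abadie constraint qualification

KKT: Karush-Kuhn-Tucker

MFCQ: Mangasarian-Fromovitz constraint qualification

PLV: Pshenichnyi-Levin-Valadier
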